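# Sequential Threshold Selection for Anomaly Detection Without a Surrogate Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anomaly detector of Raginsky, Willett, Horn, Silva and Marcia scores each observation with an exponential-family filter and compares the score with a threshold learned from feedback. Its guarantees are stated against a convex surrogate. For arbitrary scores this cannot be avoided, since the regret in the number of mistakes is then linear in the horizon $T$. We show that the filter itself removes this obstruction when the observation alphabet is finite. For every one-parameter family, the regret is $O(\sqrt{T\log T})$ on all sequences of observations and labels, and $O(\sqrt T)$ mistakes suffice when some threshold is perfect. Neither rate can be improved. No margin and no randomness in the data are assumed. In any fixed dimension we obtain regret $\sqrt T(\log T)^{O(1)}$ for rational models, including Bernoulli products observed through binary symmetric channels, with piecewise constant rational step sizes. Some restriction on the step sizes is necessary there: in dimension two, an arbitrarily small perturbation of a constant step size can make the regret linear.

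## I. Introduction

In this paper, we ask whether an online anomaly detector can make almost as few mistakes as the best threshold chosen in hindsight. We work with the FHTAGN architecture of Raginsky et al. [1]. Its *filtering* stage fits an exponential family by mirror descent and assigns a score $\zeta_t$ to the observation $z_t$. Its *hedging* stage raises an alarm when $\zeta_t$ is below a threshold $\tau_t$, and may then be told the correct label.

The authors of [1] identify the excess number of mistakes as the quantity of real interest, but they bound the excess over the comparator's *hinge loss*. The hinge loss charges for every score near the threshold. It can therefore be linear in $T$ even when the threshold makes no errors. The substitution looks forced, because an adversary who chooses the scores can run a binary search and turn every label into a coin toss [3], [4].

In FHTAGN, however, the adversary chooses only the observations. To place two scores close together, it must steer the filter away from a state and then back to it. We determine how much this costs.

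### A. Contributions

Three features of the problem rule out the usual arguments:

- The filter can produce exponentially many distinct scores, so treating each threshold as an expert gives no useful bound.
- Scores can be exponentially close to the best threshold, so there is no margin.
- The guarantee must hold for every observation sequence, so noise cannot be used to smooth the scores.

We obtain the following results for finite observation alphabets.

*1)* For every one-parameter family and all step sizes in $[1/T,1]$, the minimax regret is $O(\sqrt{T\log T})$. If some threshold is perfect, $O(\sqrt T)$ mistakes suffice (Theorem 1).

*2)* Both rates are attained by the Bernoulli filter with any small constant step size. For the step sizes $1/\sqrt t$ used in [1], its minimax regret is also $\Theta(\sqrt{T\log T})$ (Theorem 2).

*3)* For rational models in any fixed dimension, and step sizes such as $1/\lceil\sqrt t\rceil$, the regret is $\sqrt T(\log T)^{O(1)}$ (Theorem 3).

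*4)* The freedom to use arbitrary step sizes ends at dimension one. In dimension two, step sizes arbitrarily close to $1/2$ can force $\Omega(T)$ mistakes (Theorem 4).

The closest follow-up to [1] that we know obtains logarithmic regret for a logistic surrogate [2]. Bounds on the actual number of mistakes are known when the instances are smoothed [5], [6]. Among constraints on the distribution of each instance, a generalized form of smoothness is necessary for learning all VC classes [7]. Our constraint links successive instances and permits point masses. Thresholds are also learnable when the instances are announced in advance [8], whereas ours are not known even one round ahead. Prediction of the states of an unknown dynamical system is studied in [9]; here the system is known and the labels are not. To our knowledge, the problem treated below has not been considered before.

### B. Notation

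Sets are written in sans-serif type. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive constants that may change from line to line. The horizon $T\ge3$ is known.

## II. Preliminaries

### A. The filter in mean coordinates

Observations take values in a set $\mathsf Z$ of size $q\ge2$. We are given an exponential family with log partition function $\Phi$, where $\nabla^2\Phi\succ0$, and a map $h:\mathsf Z\to\mathbb R^d$. In [1], $h$ is an unbiased estimator of the sufficient statistic. The filter of [1] takes $\theta_{t+1}$ to be the minimizer, over a feasible set $\Lambda$, of

$$\Phi(\theta)-\big\langle\theta,\,(1-\eta_t)\nabla\Phi(\theta_t)+\eta_th(z_t)\big\rangle .$$

We consider one-parameter families and their products, with $\Lambda$ a compact box in the interior of the parameter space. The mean parameter $\mu_t=\nabla\Phi(\theta_t)$ is then a clipped moving average (cf. [10]):

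$$\mu_{t+1}=\Pi\big((1-\eta_t)\mu_t+\eta_th(z_t)\big).\tag{1}$$

Here $\Pi$ clips each coordinate to the box $\mathsf B=\nabla\Phi(\Lambda)$, and $\mu_1\in\mathsf B$ is fixed. We call $\mu_t$ the *state*. The score is the negative of the filtering loss of [1]:

$$\zeta_t=\langle\theta_t,h(z_t)\rangle-\Phi(\theta_t)=:g_{z_t}(\mu_t).$$

Without noise this is the log-likelihood of $z_t$. A strictly increasing transformation of the score changes none of the quantities we study.

### B. The threshold game

The Environment chooses $z^T\in\mathsf Z^T$ and labels $y^T\in\{-1,+1\}^T$. In round $t$ the Forecaster, who knows the filter and the past data, picks $\tau_t$, possibly at random. It predicts $+1$ if $\zeta_t<\tau_t$ and $-1$ otherwise, and then sees $y_t$. Let $\widehat L_T$ be its number of mistakes, and let $L_T(\tau)$ be that of a fixed threshold $\tau\in\mathbb R$. The *minimax regret* and the *minimax mistake bound* are

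$$R_T=\inf\sup_{z^T,y^T}\Big\{\mathbb E\widehat L_T-\min_\tau L_T(\tau)\Big\},\qquad M_T=\inf\sup_{\substack{z^T,y^T:\\ \min_\tau L_T(\tau)=0}}\mathbb E\widehat L_T ,$$

where the infima are over Forecasters. Clearly $M_T\le R_T$. Upper bounds on these quantities hold for every $z^T$, and hence under every noise model.

### C. Hedging over nested partitions

Let $\Sigma$ be the finite set of all scores that can occur by time $T$, together with one larger number. Every threshold acts like an element of $\Sigma$.

**Definition 1.** A *cell* is a nonempty set of consecutive elements of $\Sigma$. Round $t$ *visits* the cell $I$ if $|I|\ge2$ and $\zeta_t\in I$. The number of rounds that visit $I$ is denoted by $N(I)$.

On a round that does not visit $I$, all thresholds in $I$ predict the same label. Nested partitions $\mathcal P_0=\{\Sigma\},\mathcal P_1,\dots,\mathcal P_J$ of $\Sigma$ into cells form a tree. On this tree we run a chaining forecaster of the kind developed in [11], [12].

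> **Algorithm 1: Hedging over a tree of cells**
>
> Fix one threshold in each leaf. Give each other cell an exponentially weighted forecaster whose experts are its children. For $t=1,\dots,T$:
>
> 1. Descend from the root, drawing each child according to the current weights. Use the threshold of the leaf reached.
> 2. Observe $\zeta_t$ and $y_t$.
> 3. Update the forecaster of each visited non-leaf cell. The loss of a child is the probability that a descent started at that child would have erred in this round.

**Lemma 1.** *(a) Suppose that each cell of $\mathcal P_j$ has at most $e^{H_j}$ children. Let $I_0\supseteq\dots\supseteq I_J$ be the cells containing $\tau\in\Sigma$. Then Algorithm 1 satisfies*

$$\mathbb E\widehat L_T-L_T(\tau)\le2\sum_{j=0}^{J-1}\sqrt{H_jN(I_j)}+N(I_J).\tag{2}$$

*(b) Suppose that $\Sigma$ has a partition into at most $e^H$ cells, none of which can be visited more than $N$ times. Then a deterministic Forecaster makes at most $2H+2N+3$ mistakes whenever some threshold is perfect.*

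*Proof:* Appendix A. ∎

## III. One-parameter families: the cost of returning to a state

### A. Regret and mistake bounds

**Theorem 1.** *Let $d=1$ and $\eta_t\in[1/T,1]$ for all $t$. Then*

$$M_T\le C\sqrt T\qquad\text{and}\qquad R_T\le C\sqrt{T\log T},$$

*where $C$ depends only on $q$. The first bound is achieved deterministically.*

*Proof:* Appendix C. ∎

The idea is as follows. A word of $m$ observations acts on the state as a contraction. It can return the state almost to where it started only near its own fixed point, and there are only about $Tq^m$ such points. With $O(m+\log T)$ mistakes, the Forecaster locates the threshold relative to all of them. After that, the Environment needs about $m$ rounds to prepare each further mistake. The total $m+T/m$ is smallest at $m=\sqrt T$.

**Remark 1.** The standard conversion of a mistake bound into a regret bound [4] gives only $T^{3/4}$, up to a logarithm. Using the argument above separately at each scale gives $\sqrt T\log T$. To reach the exact rate, we build partitions for which all scales share a single budget:

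$$\sum_{j\ge1}H_jN(I_j)\le CT .$$

**Remark 2.** The schedule $\eta_t=1/t$ is an easy special case. The state is then determined by the last clipping and the symbol counts since, so $|\Sigma|$ is polynomial in $T$. The difficulty comes from schedules that forget the past, which are the ones needed to track a changing source.

### B. Minimax optimality

**Theorem 2.** *Consider the noiseless Bernoulli filter, with $\mathsf Z=\{0,1\}$, $h(z)=z$, $\mu_1=1/2$ and $\mathsf B\supseteq[1/4,3/4]$. The following hold for all large $T$.*

*(a) If $\frac1{2\sqrt T}\le\eta_t\le\frac2{\sqrt T}$ for $t>T/2$, then $R_T\ge c\sqrt{T\log T}$. This includes $\eta_t=1/\sqrt t$.*

*(b) There is an absolute constant $\eta_0>0$ such that, for each fixed $\eta\in(0,\eta_0]$, the schedule $\eta_t\equiv\eta$ has $M_T\ge c_\eta\sqrt T$ and $R_T\ge c_\eta\sqrt{T\log T}$.*

*(c) If $\eta_t\equiv1/\lceil\sqrt T\rceil$, then $M_T\ge c\sqrt T/(\log T\log\log T)$.*

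*Proof:* Appendix D. ∎

By part (c), the exponent $1/2$ in the mistake bound persists even when the filter needs about $\sqrt T$ rounds to forget a single bit of its state.

## IV. Several parameters: the role of arithmetic

### A. Rational models

When $d\ge2$, nearly equal scores need not come from nearby states, and the fixed-point argument fails. Let $\mathsf G=\prod_i\mathsf G_i$, where $\mathsf G_i$ consists of the values $h_i(z)$ and the two endpoints of the $i$th side of $\mathsf B$.

**Assumption 1.** The points of $\mathsf G$ and the initial state $\mu_1$ are rational. After a strictly increasing transformation of the score, $g_z=P_z/Q$ for polynomials $P_z,Q$ with rational coefficients, and $Q$ has no zero in $\mathsf B\cup\mathsf G$.

**Example 1.** Take a product of $d$ Bernoulli distributions, observed through binary symmetric channels with rational crossover probability $p\in[0,1/2)$. This is the model in all the experiments of [1], and $h_i(z)=(z_i-p)/(1-2p)$. Choose a positive integer $k$ that makes every $kh_i(z)$ an integer. Then

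$$e^{kg_z(\mu)}=\prod_{i=1}^d\mu(i)^{kh_i(z)}\big(1-\mu(i)\big)^{k-kh_i(z)}.$$

For $p=0$ we take $Q=1$. For $p>0$ we take a power of $\prod_i\mu(i)(1-\mu(i))$ and note that $h_i(z)\notin\{0,1\}$. Thus Assumption 1 holds for every rational box $\mathsf B\subset(0,1)^d$ and rational $\mu_1$. □

**Example 2.** The Gaussian location family with identity covariance and $h(z)=z$ has $g_z(\mu)=\langle\mu,z\rangle-\|\mu\|^2/2$. Assumption 1 holds whenever $\mathsf Z$, $\mathsf B$ and $\mu_1$ are rational. □

**Theorem 3.** *Let Assumption 1 hold. Suppose that each $\eta_t\in(0,1]$ is rational with denominator at most $T$, and that $\eta_t$ changes value at most $2\sqrt T$ times. Then*

$$M_T\le R_T\le\sqrt T(\log T)^C,$$

*where $C$ depends on the model but not on $T$ or the step sizes.*

*Proof:* Appendix E. ∎

The proof shows that two copies of the filter, driven by the same observations, cannot keep a nearly constant gap between their scores at many different times. Contraction alone is too weak for this, since $1-\eta$ may be very close to $1$. But then the numerator of $1-\eta$ is large, and the filter contracts strongly at the primes dividing it. The two effects together give a bound that is uniform in $\eta$.

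**Remark 3.** The theorem covers $\eta_t=1/\lceil\sqrt t\rceil$. This schedule keeps the tracking guarantee of [1, Theorem 2] up to constants. That proof uses only that $1/\eta_t$ starts at $1$ and increases by at most $1$ per round, and that $1/\eta_T$ and $\sum_t\eta_t$ are $O(\sqrt T)$.

### B. Sensitivity to the step sizes

**Theorem 4.** *In Example 2, let $d=2$, $\mathsf Z=\{0,e_1,\pm e_2,\pm2e_2\}$, $\mathsf B=[-2,2]^2$ and $\mu_1=(2/63,0)$, where $e_1,e_2$ is the standard basis. For every $T$ and every $\delta>0$, there are step sizes with $|\eta_t-1/2|<\delta$ for which $M_T\ge\frac12\lfloor T/6\rfloor$.*

*Proof:* Appendix F. ∎

With $\eta_t\equiv1/2$, the same model has regret $\sqrt T(\log T)^{O(1)}$ by Theorem 3. By Theorem 1, no such instability occurs in dimension one.

## V. Limited feedback

Algorithm 1 extends to both kinds of limited feedback considered in [1]. It simply skips the update when no label arrives.

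**Corollary 1.** *The regret bounds of Theorems 1 and 3 hold on the labeled rounds when labels arrive at arbitrary times fixed by the Environment. If instead each label is requested independently with probability $\rho$, they hold on all rounds after multiplication by $\rho^{-1/2}$.*

*Proof:* Inequality (2) holds for the labeled rounds, with only labeled visits counted. This gives the first claim. For the second we use the sampling argument of [14]. The expected regret against a fixed $\tau$ on the labeled rounds is $\rho$ times that on all rounds. The expected number of labeled visits to $I_j$ is $\rho N(I_j)$. Apply Jensen's inequality to (2) and divide by $\rho$. ∎

## VI. Conclusion

Threshold selection has linear regret on arbitrary scores, but regret of order $\sqrt T$, up to logarithms, on the scores of the filters studied here. The improvement appears only when filtering and hedging are analyzed together.

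Our partitions are built by enumeration, so the results concern minimax values and do not give efficient algorithms. The exponent of the logarithm in Theorem 3 grows with the dimension. We have not determined $M_T$ for the exact schedule $1/\sqrt t$, nor bounded the regret of that schedule when $d\ge2$. Families such as the Ising model, where the projection is not coordinatewise, also remain open.

## Appendix

### A. Proof of Lemma 1

(a) With $k$ experts, losses in $[0,1]$ and learning rate $\sqrt{8(\log k)/s}$ in its $s$th round, the exponentially weighted forecaster has regret at most $\sqrt{2n\log k}+\sqrt{(\log k)/8}\le2\sqrt{n\log k}$ after $n\ge1$ rounds [13, Theorem 2.3].

On rounds that do not visit $I_j$, descents from $I_j$ and from $I_{j+1}$ predict the same label. Hence their expected total losses differ by at most $2\sqrt{H_jN(I_j)}$ in favor of $I_{j+1}$. The threshold of the leaf $I_J$ disagrees with $\tau$ at most $N(I_J)$ times. Summing gives (2).

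(b) Call a cell *alive* if it contains a threshold consistent with the past labels. Use a consistent threshold from a median live cell. A mistake eliminates all thresholds on one side of it, so the number $n$ of live cells drops to at most $n/2+1$. After at most $2H+1$ mistakes, at most two cells are alive.

The score in any later mistake lies between two consistent thresholds, and therefore in one of these two cells. No score causes two mistakes, so a singleton cell accounts for at most one. Thus there are at most $2N+2$ further mistakes. ∎

### B. Two lemmas on finite sets of reals

For a finite set $\mathsf S\subset\mathbb R$, let $\kappa(\mathsf S)$ be the number of intervals $[2^k,2^{k+1})$, $k\in\mathbb Z$, that contain a difference of two elements of $\mathsf S$. The first lemma is a Whitney-type decomposition.

**Lemma 2.** *Let $\mathsf A\subset\mathbb R$ be finite and nonempty, and let $R\ge1$ be an integer. Then $\mathsf S$ splits into at most $2|\mathsf A|(1+R\kappa(\mathsf S))$ sets of consecutive elements, such that every part $V$ with $|V|\ge2$ satisfies $\operatorname{dist}(V,\mathsf A)>R\operatorname{diam}V$.*

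*Proof:* Group the points by their nearest element $a\in\mathsf A$ and by the side of $a$ on which they lie. In each group, make the point $s_0$ closest to $a$ a singleton. Classify the other points $s$ by the interval $[2^k,2^{k+1})$ containing $|s-s_0|$, and cut that interval into $R$ equal half-open pieces. Each resulting part has diameter less than $2^k/R$ and distance at least $2^k$ from $\mathsf A$. ∎

The second is a weak form of a lemma of Goemans (see [15]).

**Lemma 3.** *If every element of $\mathsf S$ is a subset sum of a fixed list $v\in\mathbb R^n$, then $\kappa(\mathsf S)\le Cn^3$.*

*Proof:* Otherwise we can choose positive differences $d_1,\dots,d_{n+1}$ with $d_{i+1}<d_i/(n\cdot n!)$. Write $d_i=\langle u_i,v\rangle$ with $u_i\in\{-1,0,1\}^n$. By Cramer's rule, the $u_i$ satisfy a nontrivial linear relation with integer coefficients of absolute value at most $n!$. The $d_i$ satisfy the same relation. This is impossible, because its first nonzero term is larger in absolute value than all the others together. ∎

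### C. Proof of Theorem 1

A *block* $\beta$ is a nonempty interval of rounds together with observations for those rounds. Its length is $|\beta|$. Blocks are always started from states that are reachable at their first round. We say that $\beta$ *can visit $I$ $K$ times* if it makes at least $K$ visits to $I$ from some such state. Put $K=2q+1$.

**Lemma 4.** *Give the blocks nonnegative weights with total $W$, and let $n\ge1$. There is a partition of $\Sigma$ into at most $nT^C$ cells such that, for each cell, the blocks that can visit it $K$ times have total weight at most $W/n$.*

*Proof:* By (1), a block $\beta$ induces a map $\Psi_\beta:\mathsf B\to\mathsf B$ with Lipschitz constant at most $1-1/T$. Its unique fixed point $f_\beta$ satisfies

$$|\mu-f_\beta|\le T|\mu-\Psi_\beta(\mu)|\qquad\text{for all }\mu\in\mathsf B.\tag{3}$$

For each block, place a mass equal to its weight at the fixed point of each of its sub-blocks. The total mass is at most $T^2W$. By taking quantiles, choose a nonempty set $\mathsf A$ of at most $2qnT^2+1$ points such that every interval disjoint from $\mathsf A$ has mass at most $W/(2qn)$.

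Let $\mathsf S$ be the set of states reachable by time $T$. Unroll (1) back to the last clipping, or to time $1$. This expresses every state as a subset sum of the numbers

$$v\prod_{r=s}^{t-1}(1-\eta_r)\quad(s\le t\le T),\qquad \eta_sh(z)\prod_{r=s+1}^{t-1}(1-\eta_r)\quad(s<t\le T),$$

where $z\in\mathsf Z$ and $v$ is $\mu_1$ or an endpoint of $\mathsf B$. There are at most $(q+3)T^2$ of these, so $\kappa(\mathsf S)\le T^C$ by Lemma 3. Lemma 2 with $R=T$ splits $\mathsf S$ into at most $nT^C$ parts. For each part with $|V|\ge2$, the set

$$V^+=\{x:\operatorname{dist}(x,V)\le T\operatorname{diam}V\}$$

is an interval disjoint from $\mathsf A$.

We now pass from states to scores. The *type* of a round consists of $z_t$ and the truth value of $\mu_t\le h(z_t)$. There are at most $2q$ types. Within a type the score is strictly monotone in the state, since its derivative in $\theta$ is $h(z)-\mu$.

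For each part $V$ and each type, mark the smallest and largest scores of that type produced by states in $V$, keeping only combinations that can occur. Take as cells the marked singletons and the maximal runs of unmarked elements of $\Sigma$. There are at most $nT^C$ cells.

Fix a cell $I$. All possible visits to $I$ of a given type have their states in a single part $V$, since otherwise monotonicity would put a marked score in $I$. For the same reason $|V|\ge2$. A block with $K$ visits to $I$ has two of the same type, say at times $s<s'$. Its sub-block on rounds $s,\dots,s'-1$ carries a point of $V$ into $V$. By (3), the fixed point of this sub-block lies in $V^+$. Each of the at most $2q$ relevant intervals $V^+$ has mass at most $W/(2qn)$, which proves the lemma. ∎

*The mistake bound.* Give weight $1$ to the blocks of length at most $m=\lceil\sqrt T\rceil$ and weight $0$ to the others. Then $W\le Tq^{m+1}$. Lemma 4 with $n=W+1$ gives at most $e^{C\sqrt T}$ cells, and no such block can visit any of them $K$ times. Thus every cell receives at most $K\lceil T/m\rceil$ visits, and Lemma 1(b) applies.

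*The regret bound.* Put $a_j=2^j\log T$ and $J=\lceil\log_2\sqrt T\rceil$. We build the tree from the root. Given a cell $I_j$ with ancestors $I_0,\dots,I_{j-1}$, define

$$w_j(\beta)=q^{-|\beta|}\max_\mu\exp\Big(\sum_{i=1}^ja_iN(I_i;\beta,\mu)\Big),\qquad Y_j=1+\sum_\beta w_j(\beta).$$

Here $N(I;\beta,\mu)$ counts the visits to $I$ when $\beta$ is started from the reachable state $\mu$. Note that $Y_0\le T^2$. Apply Lemma 4 with the weights $w_j$ and with

$$n=2e^{Ka_{j+1}}Y_j .$$

The children of $I_j$ are its nonempty intersections with the resulting cells.

Fix a child $I_{j+1}$. Run a block $\beta$ from a state attaining the maximum in $w_{j+1}(\beta)$, and cut it after every $K$th visit to $I_{j+1}$. This gives $\beta=\beta_1\cdots\beta_r\beta'$, where each $\beta_l$ makes $K$ visits and the possibly empty remainder $\beta'$ makes fewer. Every piece starts from a reachable state. Giving the empty remainder weight $1$, we obtain

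$$w_{j+1}(\beta)\le e^{Ka_{j+1}}w_j(\beta')\prod_{l=1}^re^{Ka_{j+1}}w_j(\beta_l).$$

By the choice of $n$, the sum of $e^{Ka_{j+1}}w_j$ over the blocks that can visit $I_{j+1}$ $K$ times is at most $1/2$. The pieces determine $\beta$, so

$$Y_{j+1}\le e^{Ka_{j+1}}Y_j\sum_{r\ge0}2^{-r}=n .$$

If $Y_j\le e^{3Ka_j}$, then $n\le2e^{5Ka_{j+1}/2}\le e^{3Ka_{j+1}}$. By induction, $Y_j\le e^{3Ka_j}$ along every path, and we may take $H_j=Ca_j$.

Finally, let $\beta$ be the entire observation sequence. The inequality $w_J(\beta)\le Y_J$ gives

$$\sum_{j=1}^Ja_jN(I_j)\le T\log q+3Ka_J\le CT .$$

By (2) and the Cauchy–Schwarz inequality, the regret is at most

$$C\sqrt{a_0T}+C\sqrt{JT}+CT/a_J\le C\sqrt{T\log T}.\qquad∎$$

### D. Proof of Theorem 2

We use the likelihood as the score. It equals $\mu_t$ if $z_t=1$ and $1-\mu_t$ if $z_t=0$. In each part we construct a random sequence that does not depend on the Forecaster.

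Parts (a) and (b) use the staged construction of [4]. In stage $k$ the Environment holds an interval $V_k$ and produces $N_k$ *queries*, which are rounds with scores in the open middle third of $V_k$. Their labels are fair coins. The interval $V_{k+1}$ is the right third of $V_k$ if most of these labels are $+1$, and the left third otherwise. All other rounds are labeled by further independent fair coins.

Every Forecaster errs $T/2$ times on average. The midpoint of the last interval agrees with the majority in every stage, and is independent of the labels of the other rounds. A sum of $N$ random signs has mean absolute value at least $\sqrt{N/2}$. Therefore

$$R_T\ge\sum_k\sqrt{N_k/8}.\tag{4}$$

*Part (a).* Start after time $T/2$, take $V_1=[1/3,2/5]$, and use $\lfloor\frac14\log_3T\rfloor$ stages. Let $v$ be the midpoint of $V_k$. Send $1$ if $\mu_t\le v$ and $0$ otherwise.

Each step moves the state in the direction of $v$ by an amount between $1/(6\sqrt T)$ and $2/\sqrt T$, without clipping. After $O(\sqrt T)$ rounds the state stays within $2/\sqrt T$ of $v$, and at least one of every 13 symbols is a $1$. These rounds are queries, because $|V_k|\ge cT^{-1/4}$. We can thus take $N_k=\lfloor cT/\log T\rfloor$, and (4) gives the claim.

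*Querying with a constant step size.* Put $\lambda=1-\eta$, $x=(2\mu-1)/\eta$ and $\sigma=2z-1$. The update becomes $x\mapsto\lambda x+\sigma$. The likelihood is $(1+\eta\sigma x)/2$, so we may use $\sigma x$ as the score. Consider the words

$$u_+=(+,-,-,+),\qquad u_-=-u_+,\qquad u_0=(-,-,+,+,+,-,+,-,+,-,+,-).$$

The words $u_\pm$ act as $x\mapsto\lambda^4x\pm\eta^2(1+\lambda)$. The symbols of $u_0$ satisfy $\sum_i\sigma_i=\sum_ii\sigma_i=0$, so $u_0$ acts as $x\mapsto\lambda^{12}x+O(\eta^2)$. All three fixed points lie in an interval $\mathsf X=[-C\eta,C\eta]$, which the three words therefore preserve.

Start one of these words from $x\in\mathsf X$. The third round of $u_0$ has score $\lambda^2x-1-\lambda=-2+O(\eta)$. Every other round has score at least $-1-O(\eta)$. For $\eta\le\eta_0$ these two ranges are disjoint, no clipping occurs, $\lambda^4\ge1/2$, and $\mathsf X$ has length at most $1$.

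Identify $\xi\in\mathsf X$ with the threshold $\lambda^2\xi-1-\lambda$. Playing $u_0$ then queries the current state $x$: the threshold $\xi$ predicts $+1$ exactly when $x<\xi$. All these thresholds predict $-1$ in the other rounds. Unused rounds at the end are filled with copies of $u_+$.

*Part (b).* Let $V_1$ be the interval between the fixed points of $u_-$ and $u_+$. Since $\lambda^4\ge1/2$, its images under these two words cover it. So for every $\xi\in V_1$, some concatenation of $r$ such words carries all of $\mathsf X$ to within $\lambda^{4r}$ of $\xi$. A query in stage $k$ therefore costs at most $C_\eta k$ rounds.

Take $N_k=1$ and label the other rounds $-1$. This allows $c_\eta\sqrt T$ stages and leaves a perfect threshold, so $M_T\ge c_\eta\sqrt T$.

For the regret, take $N_k=\lfloor c_\eta T/(k^2\log T)\rfloor$ for $k\le T^{1/3}$. Then $\sum_kC_\eta kN_k\le T$, and (4) gives

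$$R_T\ge c_\eta\sqrt{T/\log T}\sum_{k\le T^{1/3}}\frac1k\ge c_\eta\sqrt{T\log T}.$$

*Part (c).* Let $n=\lceil\sqrt T\rceil$ and $m=\lfloor c_1n/\log n\rfloor$, with $c_1$ small. Each of the $2^m$ words $u_0u_\pm\cdots u_\pm$ queries the state and then contracts it toward a fixed point in $\mathsf X$. The contraction factor is $\lambda^{4m+12}\le e^{-4m/n}$.

The additive constants of two such words differ by $2\eta^2(1+\lambda)\sum_{i<m}\epsilon_i\lambda^{4i}$, where the $\epsilon_i\in\{-1,0,1\}$ are not all zero. This is nonzero by the rational root theorem, and it is a multiple of $n^{-4m}$. Hence the fixed points are at least $n^{-4m}$ apart.

The Environment keeps a set of *candidate* thresholds consistent with all labels so far. Initially these are the $2^m$ fixed points. Put $D_0=1$. At the start of phase $i$, the state and the candidates lie in an interval of length $D_{i-1}$. The phase has three steps.

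1. Split the candidates, in order, into three nearly equal parts. Each contains at least a quarter of them. If the diameter of the middle part is less than $n^{-32}$ times that of the whole set, keep only the middle part and repeat. Let $D_i$ be the diameter of the candidate set when this stops.

2. Let $f$ be the endpoint of the middle part farther from the state. Repeating the word with fixed point $f$ would give queries $x_1,x_2,\dots$ that move monotonically toward $f$. The first one in the convex hull of the middle part has index
$$s_i\le2+\frac n{4m}\log\frac{n^{32}D_{i-1}}{D_i}.$$

3. Suppose that the approach is from the left, or that $s_i=1$; the other case is symmetric. With $x_0=-\infty$, some interval $(x_{r-1},x_r]$ with $r\le s_i$ contains at least a fraction $1/s_i$ of the left part. These candidates agree with the right part on $x_1,\dots,x_{r-1}$ and disagree with it on $x_r$. Play the word $r$ times, give the first $r-1$ queries their common label, and label $x_r$ by a fair coin. Keep whichever of the two sets is consistent.

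After step 3 the state lies between $x_r$ and $f$. It is therefore in the convex hull of the set whose diameter is $D_i$, as the next phase requires.

We run $k=\lfloor c_2m/\log\log n\rfloor$ phases. As long as at least eight candidates remain, all the diameters above lie in $[n^{-4m},1]$. So step 1 discards candidates at most $m/8$ times in total, which reduces their number by a factor of at most $2^{m/4}$. The bounds in step 2 telescope to $\sum_is_i\le Cn\log n$. By the inequality of arithmetic and geometric means, step 3 reduces the number of candidates by a total factor of at most

$$\prod_i4s_i\le(Cn\log n/k)^k\le2^{m/4}$$

for small $c_2$. Thus at least $2^{m/2}$ candidates remain throughout.

The phases use at most $(4m+12)\,Cn\log n\le T$ rounds. A perfect threshold survives, and each phase contains a fair coin toss. Hence $M_T\ge k/2$. ∎

### E. Proof of Theorem 3

After rescaling the state, we may assume that $\mathsf G$ and $\mu_1$ are integral and that $P_z$ and $Q$ have integer coefficients. Constants depend only on the model.

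**Lemma 5.** *For all $A\ge2$ and $r\ge1$ there is a constant $C$ with the following property. Every set $\mathsf U\subseteq\{1,\dots,T\}$ with at least $(\log T)^C$ elements contains points $t_0,t_0+o_1,\dots,t_0+o_r$ such that $o_i\ge Ao_{i-1}$ for all $i$, where $o_0=1$.*

*Proof:* Regard the rounds as leaves of a binary tree of height $\lceil\log_2T\rceil$. Say that $t\in\mathsf U$ *branches at height $k$* if the subtree with $2^k$ leaves that contains $t$ is a left child whose sibling meets $\mathsf U$. Distinct elements of $\mathsf U$ have distinct sets of branching heights: where their paths separate, the left one branches and the right one does not.

So if $|\mathsf U|>(\lceil\log_2T\rceil+1)^p$, some $t_0$ branches at heights $k_1<\dots<k_p$. Pick $t_0+d_i\in\mathsf U$ in the $i$th sibling. Then $1\le d_i<2^{k_i+1}$ and $d_{i+1}>2^{k_i}$, so $d_{i+s}>2^{s-2}d_i$. Choose $s$ with $2^{s-2}\ge A$, and take $p=1+rs$ and $o_i=d_{1+is}$. ∎

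The *clipping pattern* of a run of a block records, for each round and coordinate, whether it was clipped above, clipped below, or not clipped.

**Lemma 6.** *There is an integer $K\le(\log T)^C$ with the following property. Run a block of length at most $m$, on which the step size is constant, from two states that give the same clipping pattern. Let $\delta_t$ be the difference of the two scores in round $t$. Then, for every set $\mathsf U$ of $K$ rounds of the block and every $\Delta\in\mathbb R$,*

$$\max_{t\in\mathsf U}|\delta_t-\Delta|\ge T^{-Cm}|\Delta| .$$

*Proof:* Assume $\Delta\ne0$. If $\eta=1$, the two runs merge after one round and the claim is trivial. Otherwise write $\lambda=1-\eta=\ell/b$ in lowest terms, with $2\le b\le T$. Apply Lemma 5 to $\mathsf U$, with $r$ and $A$ chosen below. No constant in the following estimates depends on $A$.

*Linearization.* Let $x,x'$ be the two states at time $t_0$. Since the clipping patterns agree, the states at time $t_0+o_i$ are

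$$y=\lambda^{o_i}D_ix+c_i,\qquad y'=\lambda^{o_i}D_ix'+c_i,$$

where $D_i$ is a diagonal zero-one matrix and $c_i\in b^{-o_i}\mathbb Z^d$ is bounded. In the ring $\mathbb Z[1/b]$ we have $\lambda\equiv0$ and $\eta\equiv1$ modulo $\ell$. The last update therefore shows that $c_i$ is congruent to a point of $\mathsf G$ modulo $\ell$.

Let $z$ be the observation at time $t_0+o_i$, and consider the following polynomial in $(x,x',v)$:

$$F_i=Q(y)Q(y')-v\big[P_z(y)Q(y')-P_z(y')Q(y)\big].$$

At the actual states and $v=1/\Delta$, it takes the value

$$F_i=Q(y)Q(y')\,(1-\delta_{t_0+o_i}/\Delta).\tag{5}$$

The coefficient of the monomial $v$ in $F_i$ vanishes. Every other nonconstant monomial involves $x$ or $x'$. Hence

$$F_i=E_i+\lambda^{o_i}\widetilde F_i,\qquad E_i=Q(c_i)^2,$$

where the coefficients of $\widetilde F_i$ are bounded by $C$ and lie in $b^{-Co_i}\mathbb Z$.

The $\widetilde F_i$ belong to a space of polynomials whose dimension depends only on the model. Take $r$ larger than this dimension, and let $i$ be the least index for which

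$$\widetilde F_i=\sum_{k<i}\alpha_k\widetilde F_k$$

for some coefficients $\alpha_k$. The polynomials on the right are independent. By Cramer's rule there is an integer $\Gamma$ such that

$$1\le\Gamma\le b^{Co_{i-1}},\qquad\Gamma\alpha_k\in b^{-Co_i}\mathbb Z,\qquad|\alpha_k|\le b^{Co_{i-1}}.$$

For $i=1$ take $\Gamma=1$. The following combination is then a constant polynomial:

$$F_i-\sum_{k<i}\alpha_k\lambda^{o_i-o_k}F_k=E_i-\sum_{k<i}\alpha_k\lambda^{o_i-o_k}E_k=:\omega.\tag{6}$$

*The constant is nonzero.* Suppose that $\omega=0$, and put $o=o_i-o_{i-1}\ge(A-1)o_{i-1}$. Since $Q$ does not vanish on $\mathsf B$,

$$1/C\le Q(y)^2\le E_i+C\lambda^{o_i}\le\lambda^ob^{Co_{i-1}}.$$

Thus

$$(b/\ell)^o\le b^{Co_{i-1}}.\tag{7}$$

Since $Q$ does not vanish on $\mathsf G$, we have $E_i\equiv e\pmod\ell$ for an integer $1\le e\le C_0$, where $C_0=\max_{\mathsf G}Q^2$. Write $v_p$ for the $p$-adic valuation. Let $\ell'$ be the product of the factors $p^{v_p(\ell)}$ over the primes with $v_p(\ell)>v_p(e)$. Then $\ell/\ell'$ divides $e$, so $\ell'\ge\ell/C_0$. Also $v_p(E_i)=v_p(e)$ for every prime $p$ dividing $\ell'$.

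By (6), $\Gamma E_i\in\ell^o\,\mathbb Z[1/b]$. Therefore $(\ell')^o$ divides $\Gamma e$, and

$$(\ell/C_0)^o\le b^{Co_{i-1}}.\tag{8}$$

If $b\ge C_0^2$, multiplying (7) by (8) gives $b^{o/2}\le b^{Co_{i-1}}$. If $b<C_0^2$, we use (7) alone, with $b/\ell\ge1+C_0^{-2}$. In both cases $o\le Co_{i-1}$, which is false for a large enough constant $A$.

*Conclusion.* The number $\Gamma\omega$ is a nonzero element of $b^{-Cm}\mathbb Z$, so $|\omega|\ge b^{-Cm}$. Evaluating (6) by means of (5) gives

$$|\omega|\le b^{Cm}\max_{t\in\mathsf U}|1-\delta_t/\Delta| .$$

Since $b\le T$, the lemma follows. ∎

We now prove the theorem. Fix $m\le2\sqrt T$. Consider a triple consisting of a block of length at most $m$ with constant step size, a clipping pattern that it can produce, and a set $\mathsf U$ of $K$ of its rounds. There are at most $Tm(2q3^d)^m\le T^{Cm}$ triples.

For a reachable starting state $\mu$ with the given pattern, let $s(\mu)$ be the diameter of the set of scores at the times in $\mathsf U$. Let $\mu^*$ minimize $s$, and choose one of its $K$ scores as the *anchor* $a$ of the triple. If $\zeta$ is one of the $K$ scores obtained from $\mu$, then Lemma 6, applied to $\mu$ and $\mu^*$ with $\Delta=\zeta-a$, gives

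$$|\zeta-a|\le T^{Cm}\big(s(\mu)+s(\mu^*)\big)\le2T^{Cm}s(\mu).\tag{9}$$

All scores are bounded rationals with denominators at most $T^{CT}$. Taking the extra element of $\Sigma$ to be the largest score plus one, we get $\kappa(\Sigma)\le CT\log T$. Apply Lemma 2 to $\Sigma$, with $\mathsf A$ consisting of $0$ and the anchors, and with $R=\lceil2T^{Cm}\rceil$. This gives a partition into at most $T^{Cm}$ cells.

By (9), no block of length at most $m$ with constant step size can visit one of these cells $K$ times. The $T$ rounds split into at most $T/m+2\sqrt T+1\le CT/m$ such blocks. Each cell therefore receives at most $CKT/m$ visits.

Let $J=\lceil\log_2\sqrt T\rceil$, and let $\mathcal P_j$ be the common refinement of these partitions for $m=2,4,\dots,2^j$. Then $H_j\le C2^j\log T$ and $N(I_j)\le CKT2^{-j}$. By (2),

$$R_T\le CJ\sqrt{KT\log T}+CK\sqrt T\le\sqrt T(\log T)^C.\qquad∎$$

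### F. Proof of Theorem 4

Given positive weights $w_t$, put $W_1=1$, $W_{t+1}=W_t+w_t$ and $\eta_t=w_t/W_{t+1}$. Since $\mathsf Z\subset\mathsf B$, no clipping occurs, and (1) reads

$$W_{t+1}\mu_{t+1}=W_t\mu_t+w_tz_t .$$

Let $r=2/63$ and $n=\lfloor T/6\rfloor$. For a small $\varepsilon>0$, define

$$b_0=0,\qquad b_k=\varepsilon\,64^{2k}\quad(k\ge1),\qquad a_k=\sqrt{r^264^{2k}-b_k^2}.$$

Let $\sigma_0,\dots,\sigma_{n-1}$ be independent random signs. Period $k=0,\dots,n-1$ consists of the following six rounds, where $W=64^k$.

| Round | Observation | Weight | State when $\varepsilon=0$ |
|---|---|---|---|
| 1 | $0$ | $63W$ minus the other five weights | $(2/63,\,0)$ |
| 2 | $e_1$ | $a_{k+1}-a_k$ | $(1/63,\,0)$ |
| 3 | $2\sigma_ke_2$ | $4W+\varepsilon^22^{-k-1}$ | $(32/63,\,0)$ |
| 4 | $-\sigma_ke_2$ | $8W$ | $(16/63,\,\sigma_k)$ |
| 5 | $2e_2$ | $16W+(b_{k+1}-b_k)/2$ | $(8/63,\,0)$ |
| 6 | $-e_2$ | $32W$ | $(4/63,\,1)$ |

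The weights do not depend on the signs. As $\varepsilon\to0$ they tend to $W,2W,\dots,32W$, so every $\eta_t$ tends to $1/2$.

Put $\xi_k=\sum_{j<k}\sigma_j2^{-j}$. By induction, the state at the start of period $k$ is $64^{-k}(a_k,\ b_k+\varepsilon^2\xi_k)$. The first score of the period is therefore

$$-r^2/2-\varepsilon^3\xi_k+O(\varepsilon^4).$$

Label all rounds by the threshold $\tau=-r^2/2-\varepsilon^3\xi_n$. The difference $\xi_n-\xi_k$ has sign $\sigma_k$ and absolute value at least $2^{1-n}$. So, for small $\varepsilon$, the first label of period $k$ is $-\sigma_k$.

By the last column of the table, the second score tends to a limit above $-r^2/2$, and the other four tend to limits below it. For small $\varepsilon$, these five labels do not depend on the signs. Nothing seen before the first label of period $k$ depends on $\sigma_k$, so every Forecaster errs there with probability $1/2$. In any remaining rounds, use step size $1/2$ and observation $0$. The threshold $\tau$ is perfect, and hence $M_T\ge n/2$. ∎
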